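\documentclass[reprint,aps,amsmath,amssymb]{revtex4-1}

\begin{document}

\title{Local violation of detailed balance can accelerate relaxation exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Violating the detailed balance condition (DBC) is commonly expected to shorten a relaxation time at best to its square root. We show that no power law of this kind holds uniformly in the volume, even for strictly local updates. In every dimension $d\ge2$ we construct a family of translation-invariant spin models, with unit cells of size polynomial in a parameter $n$. A local two-spin dynamics without DBC preserves their Gibbs distribution exactly and relaxes in a time polynomial in $n$ in every volume. In large volumes, every dynamics with DBC that updates each cell at a bounded rate and changes at most $n$ spins at once needs a time exponential in $n$, even to decorrelate one spin in equilibrium. Conversely, a local dynamics with bounded forward and time-reversed rates has a relaxation time at least of the order of the logarithm of that of its symmetric part. The largest local acceleration is thus determined up to the power of the logarithm.
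\end{abstract}

\maketitle

Markov chain Monte Carlo (MCMC) methods with local updates are the standard tool for sampling many-body systems, and slow relaxation is their main limitation. A correct sampler needs only the balance condition (BC), and several algorithms gain speed by giving up the stronger detailed balance condition (DBC)~\cite{DHN,SuwaTodo,Turitsyn}. Ichiki and Ohzeki~\cite{IO} explained this gain by comparing a generator $W$ with its symmetric part $S$. They proved that the spectral gap of $W$ is never smaller than that of $S$. They also argued that the gain could be of order unity in a large system, and left the optimal implementation open.

The accepted limit on the gain is a square root. It is known for lifted chains and diffusions~\cite{CLP,EL} and for the comparison of $W$ with $S$~\cite{Chatterjee}. Accordingly, irreversible currents are thought to turn diffusion into ballistic motion but to be useless against exponentially slow relaxation. For a Markov chain, however, the square-root law counts individual updates. When time is counted in sweeps, it acquires a factor of the volume and says nothing about the thermodynamic limit. One might expect that, for local updates, the volume could be replaced by that of the region reached within one relaxation time, which would again give a power law. In this paper we show that this is false, and that the true limit is logarithmic.

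The question also belongs to nonequilibrium statistical mechanics. Local dynamics without DBC that preserve a Gibbs distribution have been constructed in Refs.~\cite{Kunsch,GB,DG}, and De Carlo and Gabrielli~\cite{DG} conjectured that convergence is faster when the probability current contains cycles extending over the whole system. Acceleration has been established at the hydrodynamic scale~\cite{KJZ}. In the opposite direction, it has been bounded through the total entropy production~\cite{MI}, which grows with the volume, while the bound $z\ge2$ on the dynamic exponent~\cite{MSW} assumes DBC. To our knowledge, no faster-than-polynomial acceleration by a strictly local dynamics with bounded rates was known.

Our mechanism is rigidity. A large elastic network of clocks hardly turns under local thermal noise, but it turns freely if every clock is driven at the same speed. Such rotating states were studied by Maes and Shlosman~\cite{MS}, and realized for discrete spins with rates of infinite range by Jahnel and K\"ulske~\cite{JK}. There the rotation is an obstacle to convergence. We let a bond of the network rearrange only while one of its clocks points into a certain arc. Under DBC the clocks outside the arc hold each other in place. The drive carries all of them through the arc once per period.

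We consider finitely many spins with finitely many values, and a strictly positive target distribution $\pi$. Generators act on observables. Inner products, norms and adjoints refer to $L^2(\pi)$, and operator norms are taken on observables of mean zero. For a generator $W$ satisfying BC we put $S=(W+W^*)/2$, $\mathcal E(f)=-\langle f,Wf\rangle$, and
\begin{equation}
\tau_W=\inf\{t:\|e^{tW}\|\le 1/e\}.
\end{equation}
Then $\tau_S$ is the inverse spectral gap of $S$, and $\tau_W\le\tau_S$. Every nonzero eigenvalue of $W$ has real part at most $-1/\tau_W$.

To express locality, we write $W=\sum_m r_m(K_m-1)$, where $r_m>0$ and the Markov kernel $K_m$ reads and alters only the spins in a set $X_m$. We assume that, for all $m$,
\begin{equation}
\sum_{m':\,X_{m'}\cap X_m\ne\emptyset}r_{m'}\le1,\qquad \pi K_m\le\Lambda\pi.\label{eq:local}
\end{equation}
The first condition fixes the unit of time. The second, with $\Lambda\ge1$, bounds the time-reversed rates. For a fixed lattice model with bounded interactions and rates of finite range, both the unit and $\Lambda$ can be chosen independently of the volume.

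Our models live on the torus $\mathbb Z_L^d$, with a cell of spins at each of its $N=L^d$ sites. We call a jump process an \emph{$R$-spin dynamics} if each jump changes at most $R$ spins and, in every configuration, the jumps that alter any given cell have total rate at most one. Its rates may depend on the entire configuration. Positive constants $c$ and $C$ depend only on $d$.

The main claim of this paper consists of three propositions.

\medskip
\noindent\textbf{Theorem.} \emph{Let $d\ge2$, let $n$ be sufficiently large depending on $d$, and let $L\ge3$. There is a translation-invariant, strictly positive Gibbs distribution $\pi$, with at most $Cn^3$ spins per cell and $Cn^{26}$ values per spin, for which (I) and (II) hold. Its interaction couples only neighboring cells and does not depend on $L$.}

\emph{(I) There is a translation-invariant two-spin dynamics $W$ satisfying BC such that}
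\begin{equation}
\|e^{tW}\|\le2\exp(-ct/n^{14}).\label{eq:fast}
\end{equation}
\emph{Its updates involve one cell and its neighbors, do not depend on $L$, and obey (\ref{eq:local}) with $\Lambda=2$. Its total variation mixing time is at most $Cn^{14}\log(Nn)$.}

\emph{(II) There is a function $f$ of one spin, with mean zero and variance $1/2$, such that every $n$-spin dynamics $\mathcal R$ satisfying DBC, in particular $S$, obeys}
\begin{equation}
\langle f,e^{t\mathcal R}f\rangle\ge c\quad\text{for}\quad 0\le t\le\frac{c\,\min(N,e^{cn})}{n^2}.\label{eq:slow}
\end{equation}

\emph{(III) For an arbitrary finite spin system and positive $\pi$, every irreducible $W$ satisfying BC and (\ref{eq:local}) obeys}
\begin{equation}
\tau_S\le3\tau_W\exp\bigl(8\sqrt\Lambda\,\tau_W\bigr).\label{eq:limit}
\end{equation}

By (II), both the relaxation time of $\mathcal R$ and the integrated autocorrelation time of $f$ are at least $c\min(N,e^{cn})/n^2$. For $N\ge e^n$ we therefore have $\tau_W\le C(\log\tau_S)^{14}$ with $\tau_S\to\infty$ as $n\to\infty$. By (III), the exponent $14$, which we have not optimized, cannot be lowered below one.

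We begin with the model. Put
\[
A=n^{13},\quad M=200A,\quad \omega=2\pi/M,\quad k=n^5.
\]
Elements of $\mathbb Z_M$ are represented in $(-M/2,M/2]$. We use the two arcs
\[
I=\{\theta:|\theta|>10A\},\qquad J=\{\theta:|\theta|\le5A\}.
\]
Each cell contains $n$ \emph{clocks}. A clock $v$ is a spin $(\theta_v,\alpha_v)\in\mathbb Z_M^2$. The auxiliary hand $\alpha_v$ serves only to keep the updates small. Any two clocks in neighboring cells are joined by a bond $e=(u,v)$, oriented in the positive lattice direction from its tail $u$ to its head $v$. Each clock has $D=2dn$ bonds. A bond has a \emph{strain} $\xi_e\in\mathbb Z_M$, which determines its \emph{label}
\[
a_e=\theta_v-\theta_u+\xi_e\pmod M.
\]
It also carries $10n$ \emph{memory spins} $g_{e,p}\in\mathbb Z_M$, $1\le p\le10n$.

For each bond $e$, each $0\le p\le10n$ and each end $v$ of $e$, fix an integer threshold $r(e,p,v)\in[5A,10A)$. There are only $O(n^3)$ such triples up to translation. We may therefore choose the thresholds translation invariant and distinct at each clock. A memory spin $g_{e,p}$ is \emph{engaged} if $|\theta_v|\le r(e,p,v)$ at both ends $v$ of $e$. Thus all memory spins of a bond are engaged if both clocks point into $J$, and none is engaged if either points into $I$.

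Under $\pi$, all hands and strains are independent. The hands are uniform, and each strain has the law
\[
\mu(\xi)\propto h(\xi)^k,\qquad h(\xi)=2+\cos\omega\xi.
\]
Given these variables, the memory spins are independent. An engaged one has the law $\frac12\delta_{a_e}+\frac12\mathrm{Unif}(\mathbb Z_M)$, and the others are uniform.

The strain is a convenient coordinate, but the spin that represents it is
\begin{equation}
b_e=\xi_e+x_{e,v}-x_{e,u}\pmod M.\label{eq:spin}
\end{equation}
Here $x_{e,v}=\theta_v$ if $|\theta_v|\le r(e,0,v)$, and $x_{e,v}=\alpha_v$ otherwise. Given the clocks, $\xi_e\mapsto b_e$ is a bijection. The spins of the model are the clocks, the $b_e$ and the $g_{e,p}$, and those of a bond belong to the cell of its tail. In these spins $\pi$ is a product of strictly positive factors, each involving at most four spins in two neighboring cells. Except when counting altered spins, we work in the coordinates $(\theta,\alpha,\xi,g)$.

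Before turning to the propositions, we prove a lemma which realizes a rigid rotation exactly by asynchronous discrete steps. Let $w(\xi)=\prod_e\mu(\xi_e)$, extended to real strains by the formula for $h$. Let $T_v^s$ add $s$ to the strains of the bonds leaving $v$ and subtract $s$ from those entering $v$. This is the change of strain when $\theta_v$ advances by $s$ at fixed labels.

\medskip
\noindent\textbf{Lemma.} \emph{There are translation-covariant functions $q_v(\xi)$, depending only on the strains at $v$, such that}
\begin{gather}
\sum_v(q_vw)(T_v^{-1}\xi)=\sum_v(q_vw)(\xi),\label{eq:balance}\\
(q_vw)(T_v^{-1}\xi)=q_v(-\xi)\,w(\xi).\label{eq:reverse}
\end{gather}
\emph{Moreover $|q_v-1|\le Cn^{-7}$, and changing one strain by one changes $q_v$ by at most $C/(n^2M)$.}
\medskip

To see this, let $P(s)=w(T_v^s\xi)$ and
\[
\varphi(z)=\frac{z}{1-e^{-z}}=\sum_{m\ge0}\beta_mz^m.
\]
This is the series of the Euler--Maclaurin formula, with $\beta_0=1$ and $|\beta_m|\le1$. The function $P$ is a trigonometric polynomial with frequencies at most $Dk\omega=O(n^{-7})$, so $\varphi(\partial_s)P$ is well defined. We set
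\[
q_v(\xi)=\frac{[\varphi(\partial_s)P](0)}{P(0)}=\sum_{m\ge0}\beta_m\frac{P^{(m)}(0)}{P(0)}.
\]
Factors of $w$ from bonds not at $v$ cancel. Since $(1-e^{-z})\varphi(z)=z$,
\[
(q_vw)(\xi)-(q_vw)(T_v^{-1}\xi)=P'(0).
\]
In the sum of $P'(0)$ over $v$, each derivative $\partial w/\partial\xi_e$ occurs once with each sign. This proves (\ref{eq:balance}). Equation (\ref{eq:reverse}) follows from $e^{-z}\varphi(z)=\varphi(-z)$ and the evenness of $w$.

For the estimates, note that $h\ge1$ gives $|h^{(m)}/h|\le\omega^m$ and $|(h^{(m)}/h)'|\le2\omega^{m+1}$. Up to a constant, $P$ is a product of $Dk$ factors $h$, of which $k$ contain a given strain at $v$. The Leibniz rule yields
\[
\left|\frac{P^{(m)}}{P}\right|\le(Dk\omega)^m,\quad
\left|\frac{\partial}{\partial\xi_e}\frac{P^{(m)}}{P}\right|\le2k\omega(Dk\omega)^m.
\]
Summing over $m\ge1$ gives $|q_v-1|\le2Dk\omega$ and $|\partial q_v/\partial\xi_e|\le4Dk^2\omega^2\le C/(n^2M)$. The lemma is proved.

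We now define the dynamics of proposition (I), first in a different unit of time. Put $\rho=1/(400M)$, and let $W_0$ consist of the following moves.
\begin{enumerate}
\item At rate $q_v(\xi)$ the clock $v$ \emph{ticks}: both hands advance by one and $\xi$ becomes $T_v^1\xi$. A memory spin that thereby becomes, or ceases to be, engaged is redrawn from its new conditional law.
\item If $\theta_v\in I$, then at rate $\rho$ it is redrawn uniformly from $I$.
\item If the tail $u$ of $e$ has $\theta_u\in I$, then at rate $\rho$ the strain $\xi_e$ is redrawn from $\mu$.
\item If $\theta_v\in J$, then at rate $\rho$ the hand $\alpha_v$ is redrawn uniformly.
\item At rate $\rho$ each memory spin is redrawn from its conditional law.
\end{enumerate}

Moves 2--5 satisfy DBC. For moves 2 and 3 this uses that no memory spin of the affected bonds is engaged. A tick keeps all labels fixed, so it carries the conditional law of the memory spins to the new conditional law. The net flow of probability into a configuration by ticks is therefore proportional to the difference of the two sides of (\ref{eq:balance}). Hence $W_0$ satisfies BC.

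Let $\Theta$ negate every coordinate, or equivalently every spin. It preserves $\pi$ and commutes with moves 2--5. By (\ref{eq:reverse}), the time reverse of a tick is a backward tick at rate $q_v(-\xi)$, with the same rule for the memory spins. Thus
\begin{equation}
W_0^*=\Theta W_0\Theta.\label{eq:skew}
\end{equation}

Each move changes at most two spins. Indeed, a tick leaves $b_e$ in (\ref{eq:spin}) unchanged unless it crosses $r(e,0,v)$, and it crosses at most one of the thresholds at $v$. Move 2 acts when every $x_{e,v}$ equals $\alpha_v$, and move 4 acts when every $x_{e,v}$ equals $\theta_v$, so neither changes any $b_e$. Moves 3 and 5 change one spin.

Regard a tick as an update attempted at rate $2$ and carried out with probability $q_v/2$. Its kernel satisfies $\pi K/\pi=1-q_v(\xi)/2+q_v(-\xi)/2\le2$, and the other kernels preserve $\pi$. The updates involving any given cell have total rate $O(n)$. Consequently $W=W_0/(Cn)$, with $C$ large enough, is a two-spin dynamics satisfying (\ref{eq:local}) with $\Lambda=2$. By (\ref{eq:skew}), its symmetric part is also a two-spin dynamics.

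The proof of (\ref{eq:fast}) rests on path coupling~\cite{BD}, with lengths that anticipate the next passage of a clock through an arc. Define $\chi_1(\theta)$ to be $1$ if both $\theta$ and $\theta+1$ lie in $I$, $-M/3$ if exactly one does, and $0$ otherwise. Let $\chi_2$ and $\chi_3$ be the indicators of $I$ and $J$. Since $|I|=0.9M-1$, their averages over $\mathbb Z_M$ satisfy $\bar\chi_i\ge1/20$, and the averages of $|\chi_i|$ are below $2$. Define $\psi_i$ on $\mathbb Z_M$ by
\[
\psi_i(\theta+1)-\psi_i(\theta)=\rho\,[\chi_i(\theta)-\bar\chi_i],\qquad\min\psi_i=1.
\]
Then $1\le\psi_i\le1+4\rho M=1.01$.

We call two configurations adjacent if they differ in exactly one coordinate, in one of the following ways.
\begin{itemize}
\item[(a)] A hand $\theta_v$ takes the values $\theta$ and $\theta+1$. The length of the pair is $\psi_1(\theta)$.
\item[(b)] The strain of a bond with tail $u$ differs by one. The length is $\psi_2(\theta_u)/(100D)$.
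\item[(c)] A hand $\alpha_v$ differs. The length is $\psi_3(\theta_v)/M^2$.
\item[(d)] A memory spin differs. The length is $1/M^2$.
\end{itemize}
Distance means the associated shortest-path metric. Starting from an adjacent pair, we perform each move jointly at the smaller of its two rates, drawing the same random value whenever the two laws agree. The remaining rate acts on one copy alone. We bound the \emph{drift}, namely the sum over coupled moves of the rate times the new distance minus the old length. The terms $o(1)$ below tend to zero as $n\to\infty$, uniformly in $L$ and in the pair.

In case (d), the discrepancy affects nothing else and is removed at rate at least $\rho$.

In case (c), it again affects no other coordinate. Ticks of $v$ change its length at rate $q_v=1+o(1)$. Move 2 increases the length by at most $0.01/M^2$, and move 4 removes the discrepancy at rate $\rho\chi_3$. The drift is at most
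\[
\frac{\rho}{M^2}\bigl[q_v(\chi_3-\bar\chi_3)+0.01-\chi_3\bigr]
\le\frac{\rho}{M^2}\bigl[-0.04+o(1)\bigr].
\]

In case (b), the same computation with move 3 in place of move 4 contributes at most $[-0.04+o(1)]\rho/(100D)$. There are two further contributions. By the lemma, an end of the bond ticks in only one copy at rate $O(1/(n^2M))$, and a tick moves a configuration by distance at most $2$. Also, the labels of the bond differ, so memory discrepancies appear at rate $O(1)$, each at cost $1/M^2$. Both contributions are $o(\rho/D)$.

In case (a), all tick rates agree. Memory discrepancies appear only on the bonds at $v$, at total rate $O(n)$, and a discrepancy in $\alpha_v$ appears at rate at most $\rho$. These contribute $o(\rho)$. If both or neither of $\theta$ and $\theta+1$ lie in $I$, move 2 merges the copies at rate $\rho\chi_1$. The drift is then at most
\[
\rho\,[q_v(\chi_1-\bar\chi_1)-\chi_1+o(1)]\le\rho\,[-0.05+o(1)].
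\]
If exactly one lies in $I$, move 2 at $v$ and move 3 on the bonds leaving $v$ act on one copy alone. Since $\sum_{\theta\in\mathbb Z_M}|\theta|=M^2/4$, they contribute at most
\[
1.01\,\rho\left[\frac{M^2}{4|I|}+D\,\frac{M/2}{100D}\right]\le0.3\,\rho M.
\]
Ticks of $v$ now contribute at most $-q_v\rho M/3$, so the drift is below $-\rho$.

In every case the drift is at most $-\gamma$ times the length, where $\gamma=\rho/30$. Summing along shortest paths, we see that for small $\varepsilon$ the kernel $1+\varepsilon W_0$ multiplies Lipschitz constants by at most $1-\varepsilon\gamma$. Hence $e^{tW_0}$ multiplies them by at most $e^{-\gamma t}$. The diameter is at most $CNnM$, and distinct configurations are at distance at least $M^{-2}$. This gives the stated mixing time after rescaling.

To pass to $L^2$ we adapt the eigenfunction argument of Chen~\cite{Chen}. By (\ref{eq:skew}), the operator $\Theta e^{tW_0}$ is self-adjoint. The map $\Theta$ changes lengths by a factor less than $2$, so this operator multiplies Lipschitz constants by at most $2e^{-\gamma t}$. The same number therefore bounds the moduli of its eigenvalues on observables of mean zero. Since $\Theta$ is an isometry of $L^2(\pi)$, we obtain $\|e^{tW_0}\|\le2e^{-\gamma t}$. Rescaling time by $Cn$ proves proposition (I).

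Next we prove proposition (II). The idea is to estimate the phase of one clock from very many others by means of the labels, as in group synchronization on grids~\cite{Abbe}. The additional difficulty is that the clocks used must have engaged bonds, and their selection must itself be stable under every small update.

Let $s\le L$ be the largest integer with $s^d\le e^{n/600}$. Put $Q=\{0,\dots,s-1\}^d$ and $V=s^d$, so that $V\ge2^{-d}\min(N,e^{n/600})$. We use only bonds along the edges of the box $Q$. Let $v_0$ be the first clock of the cell $0$, write $\theta_0=\theta_{v_0}$, and take $f=\cos\omega\theta_0$. It suffices to prove (\ref{eq:slow}) for $t\le cV/n^2$. Write $\mathcal E_{\mathcal R}$ for the Dirichlet form of $\mathcal R$. Since $\mathcal E_{\mathcal R}(f)\le2$, we have $\langle f,e^{t\mathcal R}f\rangle\ge1/2-2t$, and we may assume $V>n$.

Order the cells of $Q$ by their largest coordinate, and then by the sum of their coordinates. For $y\ne0$, fix a parent $y'$ by decreasing a largest coordinate by one. There is a deterministic unit flow $j^y$ from $0$ to $y$, passing only through $y$ and earlier cells, with
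\begin{equation}
\sum_e(j^y_e)^2\le C\log(2s)\le Cn.\label{eq:flow}
\end{equation}
Indeed, at most $d$ steps to parents lead from $y$ into a cube of earlier cells. Within that cube, any point is joined to $0$ by $O(d)$ single edges and diagonals of planar squares. The effective resistance between opposite corners of an $m\times m$ grid is $O(\log m)$~\cite{LP}, and effective resistance satisfies the triangle inequality. This is the only use of $d\ge2$. We put $j^0=0$.

We select one clock $v_y$ in each cell, in the given order. Identify an edge between two cells already treated with the bond between their selected clocks, and put
\[
\zeta_y=\sum_ej^y_e\,\xi_e
\]
once $v_y$ has been selected. Let $v$ be a clock in a cell $y\ne0$, and let $e$ be the bond from $v_{y'}$ to $v$. We call $v$ \emph{admissible} if
\begin{equation}
\theta_v-\theta_0+\zeta_{y'}+\xi_e\in[-A,A)\pmod M.\label{eq:adm}
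\end{equation}
The clock $v_y$ is the first admissible clock of the cell, or its first clock if none is admissible. Given all strains and all clocks in earlier cells, the clocks of $y$ are admissible independently, each with probability exactly $2A/M=1/100$. Hence the whole selection is independent of the strains.

Put $\delta=Mn^{-3/2}$. Let $G$ be the event that the following hold throughout $Q$.
\begin{itemize}
\item[(i)] Every strain satisfies $|\xi_e|\le\delta$.
\item[(ii)] Every cell $y\ne0$ has an admissible clock, and $|\zeta_y|\le A/4$.
\item[(iii)] On every bond $e$, each value other than $a_e$ is carried by fewer than $2n$ memory spins.
\item[(iv)] If both clocks of $e$ point into $J$, at least $3n$ of its memory spins equal $a_e$.
\end{itemize}
Since $\mu(\xi)\le(h(\xi)/3)^k\le e^{-2k\xi^2/M^2}$, a bond violates (i) with probability at most $Me^{-2n^2}$. A cell has no admissible clock with probability $0.99^n$. Given the selection and (i), the strains in $Q$ are independent, symmetric and bounded by $\delta$. By (\ref{eq:flow}) and Hoeffding's inequality, $|\zeta_y|>A/4$ then has probability at most $2e^{-cn^2}$. A bond violates (iii) with probability at most $M\,2^{10n}M^{-2n}$, and (iv) with probability at most $e^{-4n/5}$. Altogether, for large $n$,
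\begin{equation}
\pi(G^c)\le Ve^{-n/200}\le V^{-2}.\label{eq:bad}
\end{equation}

On $G'=G\cap\{|\theta_0|\le2A\}$, every admissible clock satisfies $|\theta_v|\le4A$ and so points into $J$. For bonds between selected clocks, $a_e=\theta_v-\theta_u+\xi_e$ then holds as an equation between integers. Therefore
\begin{equation}
H_y:=\sum_ej^y_e\,a_e=\theta_{v_y}-\theta_0+\zeta_y,\label{eq:H}
\end{equation}
and (\ref{eq:adm}) becomes a condition on labels alone:
\begin{equation}
H_{y'}+a_e\in[-A,A)\pmod M.\label{eq:adm2}
\end{equation}
On $G'$ define
\[
\Phi=\frac1V\sum_{y\in Q}(\theta_{v_y}-H_y),\qquad F=\max\Bigl(0,1-\frac{|\Phi|}{A}\Bigr),
\]
and put $F=0$ outside $G'$. By (\ref{eq:H}), $|\Phi-\theta_0|\le A/4$ on $G'$.

We claim that, if $\sigma,\sigma'\in G$ differ in at most $n$ spins, then
\begin{equation}
|F(\sigma)-F(\sigma')|\le8n/V.\label{eq:stable}
\end{equation}
The key observation is that a bond whose clocks both point into $J$ in one of the two configurations has the same label in both. Indeed, by (iv) at least $2n$ memory spins still carry that label in the other configuration, and (iii) identifies it with the label there.

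To prove (\ref{eq:stable}) we may assume $F(\sigma)>0$, so that $\sigma\in G'$ and $|\theta_0(\sigma)|\le5A/4$. The bonds between the clocks selected in $\sigma$ keep their labels. By (i), the displacements $\theta_v(\sigma')-\theta_v(\sigma)$ at the two ends of such a bond differ by at most $2\delta$ modulo $M$. Since $V>n$, some selected clock within $n$ bonds of $v_0$ is unchanged. Thus $\theta_0$ moves by at most $2n\delta<A/2$, and $\sigma'\in G'$.

We next check by induction that both configurations select the same clocks. Suppose that this holds before $y$. The labels between those clocks agree, and so does $H_{y'}$. A clock of $y$ that is admissible in either configuration points into $J$ there, as does $v_{y'}$. The bond between them thus has the same label in both configurations, and (\ref{eq:adm2}) shows that the clock is admissible in both. Hence the selections and all $H_y$ agree. At most $n$ of the $\theta_{v_y}$ change, each by at most $8A$, which proves (\ref{eq:stable}).

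The function $F$ takes values in $[0,1]$ and depends only on cells in $Q$. The jumps of $\mathcal R$ that alter these cells have total rate at most $V$. By DBC, the flow of such jumps into $G^c$ equals the flow out of it. Equations (\ref{eq:bad}) and (\ref{eq:stable}) give
\[
\mathcal E_{\mathcal R}(F)\le\frac V2\Bigl(\frac{8n}{V}\Bigr)^2+V\pi(G^c)\le\frac{33n^2}{V}.
\]
On the other hand, $f\ge1/2$ wherever $F>0$. Also $F\ge1/2$ on $G\cap\{|\theta_0|\le A/4\}$, an event of probability at least $1/500$. Thus $\langle f,F\rangle\ge1/2000$. The spectral theorem gives $\|F-e^{t\mathcal R/2}F\|^2\le t\,\mathcal E_{\mathcal R}(F)$. Since $\|f\|,\|F\|\le1$,
\[
\langle f,e^{t\mathcal R}f\rangle^{1/2}\ge\langle f,e^{t\mathcal R/2}F\rangle
\ge\frac1{2000}-\sqrt{\frac{33n^2t}{V}}.
\]
This proves proposition (II).

Finally we prove proposition (III), by a commutation argument in the spirit of Bakry and \'Emery~\cite{BE}. Represent each $K_m$ by a random map $U$ that reads and alters only $X_m$. Let $\int dU$ denote the sum over $m$, with weights $r_m$, of the expectations over these maps. With $\nabla_Uu=u\circ U-u$, BC gives
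\[
Wu=\int\nabla_Uu\,dU,\qquad\mathcal E(u)=\frac12\int\|\nabla_Uu\|^2\,dU.
\]
Write $U\sim U'$ if the corresponding sets intersect. All other pairs of maps commute, so
\[
\nabla_UWu-W\nabla_Uu=\int_{U'\sim U}Z_{U,U'}\,dU',
\]
where
\begin{align*}
Z_{U,U'}&=u\circ U'\circ U-u\circ U\circ U'\\
&=(\nabla_{U'}u)\circ U-(\nabla_Uu)\circ U'+\nabla_Uu-\nabla_{U'}u.
\end{align*}
Integrate the squared norm of each of these four terms over the pairs $U\sim U'$. By (\ref{eq:local}), the first two give at most $2\Lambda\mathcal E(u)$ each, and the last two at most $2\mathcal E(u)$ each.

Now take $u=e^{tW}u_0$ with $u_0$ of mean zero. Since $\langle\nabla_Uu,W\nabla_Uu\rangle\le0$, the Cauchy--Schwarz inequality yields
\begin{align*}
\frac{d}{dt}\mathcal E(u)&\le\iint_{U\sim U'}\langle\nabla_Uu,Z_{U,U'}\rangle\,dU\,dU'\\
&\le4(1+\sqrt\Lambda)\,\mathcal E(u)\le8\sqrt\Lambda\,\mathcal E(u).
\end{align*}
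Integrating $d\|u\|^2/dt=-2\mathcal E(u)$ up to $\tau_W$, we find
\[
(1-e^{-2})\|u_0\|^2\le2\tau_W\,e^{8\sqrt\Lambda\tau_W}\mathcal E(u_0).
\]
Because $\mathcal E$ is also the Dirichlet form of $S$, this proves (\ref{eq:limit}) and completes the proof of the theorem.

As a concrete instance, let the model grow with the volume by taking $n=\lceil C\log N\rceil$. Then $W$ mixes from every initial configuration in time $O((\log N)^{15})$, whereas every $n$-spin dynamics with DBC has relaxation time at least $cN/(\log N)^2$. Up to logarithms, no larger separation between $\tau_W$ and $\tau_S$ is possible for so fast a dynamics. Indeed, a total jump rate at most $N$ gives $\|Wu\|^2\le2N\mathcal E(u)$. Since $(1-e^{-1})\|u\|\le\tau_W\|Wu\|$ for $u$ of mean zero, we recover the square-root law in the form $\tau_S\le6N\tau_W^2$. Our models show that its factor $N$ is needed even for strictly local, translation-invariant dynamics.

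In this paper we have determined, up to the power of a logarithm, how much a local violation of DBC can accelerate relaxation uniformly in the volume in dimensions $d\ge2$. If the symmetric part has a divergent relaxation time, as at a critical point, then no local current with bounded forward and time-reversed rates makes $\tau_W$ bounded. In this sense the gain of order unity envisaged in Ref.~\cite{IO} is out of reach of local updates. It can nevertheless be approached within a power of $\log\tau_S$. Proposition (III) concerns $\tau_W$ and gives no upper bound on the eigenvalue gap of a non-normal $W$. The acceleration in (I) and (II) holds for the eigenvalue gap as well.

There is no conflict with the principle that currents cannot cross a bottleneck faster than their symmetric part. Our models have no exponentially narrow bottleneck, since the entire network can turn at no cost in free energy. With DBC this route is explored by a diffusion whose coefficient vanishes with the size of the network. A current of fixed strength per site follows it at a speed independent of that size. This supports the conjecture of Ref.~\cite{DG} on the role of global cycles.

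Our models are designed for the purpose, and their unit cell grows with $n$. The restriction on the update size in (II) is also necessary: redrawing a clock together with all its bonds, which involves of order $n^2$ spins, gives a fast dynamics with DBC. We do not know the optimal power of the logarithm, nor whether the acceleration is at most polynomial in one dimension. It also remains open whether a naturally occurring glassy model has a collective motion that local currents can exploit in the same way.

\end{document}
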